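# On the Necessity of Implicit Loss Embeddings for Consistent Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares estimator for structured prediction can be computed for any continuous loss on compact spaces, but its theory assumes an Implicit Loss Embedding (ILE) in a Hilbert space. We prove a converse to this theory. With the Gaussian kernel in dimension at least two, the estimator is universally consistent if and only if some Hilbert embedding of the labels yields a comparison inequality. For a nontrivial loss, consistency on all closed sets of outputs is equivalent to the existence of an ILE. The assumption also has a meaning for arbitrary algorithms. For balanced losses, the best ILE constant equals, up to absolute factors, the worst ratio between the minimax risks of structured prediction and of binary regression. As applications, we show that the estimator is inconsistent for the squared Wasserstein loss in the plane, and that Gaussian ridge regression with values in a separable Banach space is universally consistent exactly when the space is isomorphic to a Hilbert space.

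## 1. Introduction

Many supervised problems ask for predictions that cannot be added or averaged, such as rankings, points of a manifold or probability distributions. A simple method covers all of them. One computes the weights of kernel ridge regression from the inputs, and predicts the output with the smallest weighted loss on the training labels.

Ciliberto, Rosasco and Rudi (2016, 2020) proved that this method is universally consistent, and inherits the rates of least-squares regression, whenever the loss can be written as $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$ with bounded Hilbert-valued maps. They call this an *Implicit Loss Embedding* (ILE). The embedding appears only in the analysis, and the algorithm never evaluates it. This raises a basic question: is the ILE a convenience of the proof, or is it the reason the method works?

In this work we answer the question. Our contributions are the following.

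- **(a)** We characterize the continuous losses for which the estimator is universally consistent (Theorem 1). The condition reduces to the ILE when outputs may be constrained, or when there is a reject option (Theorem 2).
- **(b)** We derive these results from a dichotomy for Gaussian kernel least squares (Theorem 3), which also characterizes Hilbert spaces (Corollary 4).
- **(c)** For balanced losses, we show that the optimal ILE constant is the worst-case price of structured prediction relative to binary regression, whatever the algorithm (Theorem 5).
- **(d)** We show that the estimator fails for the squared Wasserstein distance on every domain of dimension at least two, even with noiseless labels (Theorem 6).

Section 2 fixes the setting and Section 3 states the characterization. Section 4 discusses related work. Section 5 contains the dichotomy and the minimax analysis, Section 6 treats the Wasserstein loss, and Section 7 concludes. The proofs are in the appendix.

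## 2. Problem Setting and Background

Unless stated otherwise, the input, label and output spaces $\mathcal X,\mathcal Y,\mathcal Z$ are compact metric spaces, and $\Delta:\mathcal Z\times\mathcal Y\to\mathbb R$ is continuous. Signed measures are finite and Borel. For a signed measure $\sigma$ on $\mathcal Y$ and a bounded Borel map $F$ into a separable Banach space, we write $F[\sigma]=\int F\,d\sigma$. For a probability measure $p$ we set

$$\Delta(z,\sigma)=\int\Delta(z,y)\,d\sigma(y),\qquad \operatorname{reg}(z,p)=\Delta(z,p)-\min_{z'}\Delta(z',p).$$

**Supervised Learning.** The data $(x_i,y_i)_{i\le n}$ are drawn independently from a distribution $\rho$ with input marginal $\rho_{\mathcal X}$. The risk of $f:\mathcal X\to\mathcal Z$ is $\mathcal E(f)=\int\Delta(f(x),y)\,d\rho$. If $f^*$ minimizes it, then

$$\mathcal E(f)-\mathcal E(f^*)=\int\operatorname{reg}\big(f(x),\rho(\cdot|x)\big)\,d\rho_{\mathcal X}(x).$$

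An estimator is *universally consistent* if this quantity tends to zero for every $\rho$.

**Least-Squares Estimators.** Given a kernel $k$, let $K=(k(x_i,x_j))_{ij}$ and $\mathsf v(x)=(k(x,x_i))_i$. Define

$$\alpha(x)=\tfrac1n\,\eta_{\lambda_n}(K/n)\,\mathsf v(x),\qquad \sigma_n(x)=\sum_{i=1}^n\alpha_i(x)\,\delta_{y_i},\qquad f_n(x)\in\operatorname*{argmin}_{z\in\mathcal Z}\Delta(z,\sigma_n(x)).$$

Ties are broken by any measurable rule. The function $\eta_\lambda$ is one of the three filters analyzed by Ciliberto et al. (2020):

- ridge regression, $\eta_\lambda(t)=(t+\lambda)^{-1}$;
- $L^2$-boosting, $\eta_\lambda(t)=\gamma\sum_{j=0}^{\lfloor1/\lambda\rfloor}(1-\gamma t)^j$, with $0<\gamma<1/\sup_xk(x,x)$;
- principal component regression, $\eta_\lambda(t)=t^{-1}\mathbf 1_{t\ge\lambda}$.

We call the estimator **standard** if $k$ is a fixed continuous universal kernel and $\lambda_n=n^{-1/2}$. We call it **Gaussian** if $\mathcal X=[0,1]^d$ with $d\ge2$ and $k(x,x')=\exp(-\|x-x'\|^2/s_n^2)$, where $s_n,\lambda_n>0$ are deterministic, $(s_n)$ is bounded and $\lambda_n\to0$. A fixed bandwidth with $\lambda_n=n^{-1/2}$ gives an estimator of both kinds.

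**Embeddings.** An *embedding* is a Borel map $\varphi$ from $\mathcal Y$ into the unit ball of a separable Hilbert space $\mathcal H$.

**Definition 1 (ILE; Ciliberto et al., 2020).** The loss admits an ILE if $\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle$ for an embedding $\varphi$ and a bounded Borel map $\psi:\mathcal Z\to\mathcal H$. The constant of the ILE is $\mathsf c_\Delta=\sup_z\|\psi(z)\|$.

We use one result from that paper, established in the proof of its universal consistency theorem (Appendix B there). For every standard estimator, every embedding $\varphi$ and every $\rho$,

$$\int\big\|\varphi[\sigma_n(x)-\rho(\cdot|x)]\big\|^2\,d\rho_{\mathcal X}(x)\longrightarrow0\quad\text{almost surely.}\tag{1}$$

This holds for any Polish label space.

## 3. A Characterization of Consistent Structured Prediction

### 3.1 Motivating Analysis: A Finite Example

Let $\mathcal Z=\mathcal Y=\{0,1\}^m$, $N=2^m$ and $\Delta(z,y)=(-1)^{z\cdot y}$. For $z\ne0$ consider the signed measure $\tau_z(y)=-3(-1)^{z\cdot y}/N$, which has mass zero. By orthogonality, $\Delta(z',\tau_z)=-3\cdot\mathbf 1_{z'=z}$. Adding $\tau_z$ to any label distribution therefore forces the prediction $z$.

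Yet no fixed scalar statistic notices a typical $\tau_z$. If $z\neq 0$ is uniformly random, Parseval's identity gives

$$\mathbb E\,(h[\tau_z])^2\le\frac{9\|h\|_\infty^2}{N-1}\qquad\text{for every }h:\mathcal Y\to\mathbb R.$$

Suppose that the error $\sigma_n(x)-\rho(\cdot|x)$ runs through the measures $\tau_z$ as $x$ varies. Then every bounded scalar regression function is estimated accurately, while the predictions are arbitrary.

Our argument turns this observation into a general principle. By duality, perturbations of this kind exist unless a Hilbert embedding excludes them. Moreover, each such family can be made to occur, to any accuracy, as the error of Gaussian kernel least squares in the plane.

### 3.2 General Losses

**Theorem 1 (Characterization).** *The following are equivalent.*

*(a) Some Gaussian estimator is universally consistent in probability.*

*(b) There are an embedding $\varphi$ and a bounded nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that*

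$$\operatorname{reg}(z,p)\le\omega\big(\|\varphi[\sigma-p]\|\big)\tag{2}$$

*for every probability measure $p$, every signed measure $\sigma$ and every minimizer $z$ of $\Delta(\cdot,\sigma)$.*

*(c) Every standard estimator, on every compact input space, is universally consistent almost surely.*

*If these conditions fail, then for each Gaussian estimator there are a distribution $\rho$ and sample sizes $n_k\to\infty$ with $\liminf_k\mathcal E(f_{n_k})>\mathcal E(f^*)$ almost surely.*

We call such a loss **admissible**. An ILE gives (2) with the linear bound $2\mathsf c_\Delta t$, which is the usual comparison inequality. Theorem 1 shows that this style of proof is complete: whenever a Gaussian estimator is universally consistent, an embedding and a comparison inequality account for it. The theorem also shows that the Gaussian kernel on a square is a test case for all universal kernels.

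We next recover the ILE itself. Call $\Delta$ *nontrivial* if no single output minimizes $\Delta(\cdot,y)$ for all $y$.

**Theorem 2 (Necessity of the ILE).**

*(a) A nontrivial loss admits an ILE if and only if its restriction to $\mathcal Z'\times\mathcal Y$ is admissible for every nonempty closed $\mathcal Z'\subseteq\mathcal Z$.*

*(b) Suppose that an isolated point of $\mathcal Z$ is the unique minimizer of $\Delta(\cdot,p)$ for some probability measure $p$. Then $\Delta$ admits an ILE if and only if it is admissible.*

One attraction of the ILE framework is that constraints can be placed on the outputs without losing its guarantees. Part (a) says that no weaker assumption has this property. Part (b) applies to prediction with a reject option that is strictly preferable for at least one label distribution.

**Example 1 (Admissible without an ILE).** The restrictions in part (a) cannot be omitted. Let $\mathcal Z=\mathcal Y=\prod_{k\ge1}\{0,1\}^{4k}$ and consider the nontrivial loss $\Delta(z,y)=\sum_k2^{-k}(-1)^{z_k\cdot y_k}$. Both the estimator and its excess risk split over $k$. Each factor is finite and so has an ILE. By dominated convergence, $\Delta$ is admissible.

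Suppose $\Delta$ had an ILE with constant $\mathsf c$. Freezing all other coordinates would bound the trace norm of the matrix $\big(2^{-k}(-1)^{z_k\cdot y_k}\big)$ by $(\mathsf c+1)N$, where $N=2^{4k}$. This trace norm equals $2^{-k}N^{3/2}=2^kN$, a contradiction for large $k$.

## 4. Connections with Previous Work

**Surrogate Frameworks.** For a given surrogate loss, the equivalence between calibration and a comparison inequality is classical (Bartlett et al., 2006). In Theorem 1 no surrogate is given, and its Hilbert space must be constructed from the behavior of the algorithm. Goh and Jaillet (2016) derive the same estimator without an embedding. Rudi et al. (2018) and Luise et al. (2018) give sufficient conditions for an ILE on manifolds and for Sinkhorn losses. We are not aware of a published necessary condition.

**Constants and Rates.** Osokin et al. (2017) and Nowak-Vila et al. (2019) bound the constants of the quadratic surrogate for specific finite losses. The latter ask how far their bounds reflect minimax difficulty, and Ciliberto et al. (2020) raise the problem of identifying the best constant in their rates. Theorem 5 addresses the factor that depends on the loss, in the worst case over models. Bello et al. (2019) prove minimax bounds in the different setting of factor graph predictors.

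**Vector-Valued and Fréchet Regression.** Kernel ridge regression is universally consistent for Hilbert-valued responses (Ciliberto et al., 2020; Park and Muandet, 2020). Corollary 4 is the converse. Signed weights are also used in Fréchet regression (Petersen and Müller, 2019), including its kernel versions (Bhattacharjee et al., 2025; Seo et al., 2026). Those analyses place regularity conditions on the distribution, so our results do not contradict them.

**Origins of the Tools.** For matrices, the least ILE constant is the factorization norm $\gamma_2$. Our duality step follows the theory of factorization through Hilbert space (Lindenstrauss and Pełczyński, 1968; Kwapień, 1972; Pisier, 2012). Edmonds et al. (2020) use a related duality for lower bounds in local privacy.

Gaussian kernel methods are known to approach polynomial methods in the flat limit (Driscoll and Fornberg, 2002; Barthelmé et al., 2023). Lemma A.4 is a version of this fact for several clusters. The Newton basis in Lemma A.2 is of the type studied by Gasca and Maeztu (1982). Theorem 5(a) combines a Gaussian identity from proofs of Grothendieck's inequality with a reduction in the spirit of probabilistic output codes (Langford and Beygelzimer, 2005).

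## 5. Theoretical Analysis

### 5.1 A Dichotomy for Gaussian Least Squares

The results of Section 3 rest on a statement that involves no loss. An open set of errors is either excluded by a Hilbert embedding, or it is visited infinitely often at almost all inputs.

**Theorem 3 (Dichotomy).** *Let $\mathcal Y$ be Polish, $E$ a separable Banach space, $T:\mathcal Y\to E$ bounded and continuous, and $O\subseteq E$ open. Let $p$ be a finitely supported probability measure on $\mathcal Y$. At least one of the following holds.*

*(A) There are an embedding $\varphi$ and $\delta>0$ such that $\|\varphi[\sigma-p]\|\ge\delta$ for every signed measure $\sigma$ of mass one with $T[\sigma]\in O$.*

*(B) For every Gaussian estimator and every $\varepsilon\in(0,1)$, there are a distribution $\rho$, a compact set $G\subseteq\mathcal X$ and sample sizes $n_k\to\infty$ with the following properties. We have $\rho_{\mathcal X}(G)\ge1-\varepsilon$ and $\rho(\cdot|x)=p$ on $G$. Almost surely, for all large $k$,*

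$$T[\sigma_{n_k}(x)]\in O\qquad\text{for every }x\in G.$$

*If $p$ is a point mass, the label is a function of the input under $\rho$.*

The main step is geometric. Every orthogonal projection that preserves constants is a limit of blocks of polynomial least-squares fits in the plane (Lemma A.2). The auxiliary design points that achieve this may have arbitrarily small probability. This allows us to repeat the construction at infinitely many scales within a single distribution.

**Corollary 4 (Banach-Valued Regression).** *Let $E$ be a separable Banach space, and take a Gaussian estimator with fixed bandwidth and $\lambda_n=n^{-1/2}$. Then*

$$\int\Big\|\sum_i\alpha_i(x)y_i-\mathbb E[Y|X=x]\Big\|_E\,d\rho_{\mathcal X}(x)\longrightarrow0$$

*in probability for all distributions with bounded $E$-valued labels if and only if $E$ is isomorphic to a Hilbert space.*

For example, universal consistency fails in $C[0,1]$, and in $L^q[0,1]$ for every $q\in[1,\infty)$ other than $2$.

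### 5.2 Minimax Bounds

We now allow all algorithms. A *binary model* $\mathcal Q$ is any set of distributions on $\mathcal X\times\{-1,1\}$. Writing $m_Q(x)=\mathbb E_Q[Y|X=x]$, its minimax regression risk is

$$\mathfrak R_n(\mathcal Q)=\inf_{\hat m}\sup_{Q\in\mathcal Q}\big(\mathbb E\|\hat m-m_Q\|^2_{L^2(Q_{\mathcal X})}\big)^{1/2}.$$

Let $\mathcal Q_{\mathcal Y}$ be the set of distributions on $\mathcal X\times\mathcal Y$ under which $(X,h(Y))$ has its law in $\mathcal Q$ for every Borel $h:\mathcal Y\to\{-1,1\}$. Thus every yes/no question about the label has the regularity prescribed by $\mathcal Q$. This class refers to neither a loss nor an embedding. Set

$$\mathfrak E_n(\mathcal Q)=\inf_{\hat f}\sup_{\rho\in\mathcal Q_{\mathcal Y}}\mathbb E\big[\mathcal E(\hat f)-\mathcal E(f^*)\big].$$

Subtracting a function of $y$ from the loss does not change excess risks. We therefore let $\mathsf c^*_\Delta$ be the infimum of the ILE constants of $\Delta(z,y)-b(y)$ over continuous $b$. It is finite exactly when $\Delta$ admits an ILE.

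Call $\Delta$ *balanced* if $\Delta(\cdot,\nu_0)$ is constant for some probability measure $\nu_0$ of full support. The 0-1, Hamming and Kendall losses are balanced, as are invariant losses on compact homogeneous spaces. Any loss becomes balanced after adding the output cost $-\Delta(z,\nu_0)$, which does not affect the existence of an ILE.

Finally, for $\beta>0$ let $\mathcal Q_\beta$ be the Besov-type model in which $X$ is uniform on $[0,1]$ and $\|m_Q-\Pi_jm_Q\|_{L^2}\le2^{-j\beta}$ for all $j\ge0$. Here $\Pi_j$ averages over dyadic intervals of length $2^{-j}$.

**Theorem 5 (Minimax Meaning of the ILE Constant).**

*(a) If $\Delta$ admits an ILE, then $\mathfrak E_n(\mathcal Q)\le\sqrt{2\pi}\,\mathsf c^*_\Delta\,\mathfrak R_n(\mathcal Q)$ for every $\mathcal Q$ and $n$.*

*(b) If $\Delta$ is balanced, then, allowing the value $+\infty$,*

$$\liminf_{\beta\to0}\ \liminf_{n\to\infty}\ \frac{\mathfrak E_n(\mathcal Q_\beta)}{\mathfrak R_n(\mathcal Q_\beta)}\ \ge\ \frac{\mathsf c^*_\Delta}{4}.$$

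For a balanced loss, the least $C$ such that $\mathfrak E_n\le C\,\mathfrak R_n$ for all models and sample sizes therefore lies in $[\mathsf c^*_\Delta/4,\ \sqrt{2\pi}\,\mathsf c^*_\Delta]$. Structured prediction is uniformly as easy as binary regression if and only if the loss admits an ILE. No other surrogate or decoding can extend this guarantee to a further balanced loss.

## 6. ILE and the Wasserstein Loss

Luise et al. (2018) prove consistency for entropic approximations of the Wasserstein distance between histograms. The dichotomy settles the question for the exact quadratic cost on a continuous domain, with no constraint on the outputs.

**Theorem 6 (Wasserstein Regression).** *Let $\Omega\subset\mathbb R^q$ be compact with nonempty interior. Let $\mathcal Z=\mathcal Y$ be the space of probability measures on $\Omega$, and let $\Delta=W_2^2$.*

*If $q=1$, the loss admits an ILE. If $q\ge2$, it is not admissible, and in particular admits no ILE. In that case each Gaussian estimator has a distribution with noiseless labels for which $\limsup_n\mathcal E(f_n)>0=\mathcal E(f^*)$ almost surely.*

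The obstruction already appears among measures with five atoms. Near two interlaced regular pentagons, two matchings compete, and the loss has a kink along a rich family of hyperplanes. This concerns bilinear factorization of the loss, and is different from the known obstructions to embedding the Wasserstein metric with small distortion (Andoni et al., 2018).

## 7. Conclusions

We have shown that Hilbert embeddings are forced by two guarantees of the ILE framework: universal consistency of least squares, and the uniform transfer of regression risk to structured prediction.

The results have limits that suggest further work. (a) Our inconsistent distributions have multiscale input marginals and are built for deterministic tuning sequences. We do not treat regular input densities or data-driven tuning. (b) The construction needs a smooth kernel and two input dimensions. (c) Theorem 5 concerns bounds that are uniform over models. It does not assert that an ILE is necessary for the regression rate at one fixed smoothness.

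# Appendix

Appendix A proves the dichotomy. Appendix B deduces Theorems 1 and 2 and Corollary 4. Appendices C and D prove Theorems 5 and 6.

**Notation.** Let $\mathcal M_0$ be the space of finitely supported signed measures on $\mathcal Y$ with mass zero. A finite family $(\tau_i)_{i\in I}$ in $\mathcal M_0$, with positive probability weights $\mu_i$, is called **$\delta$-faint** if there is a finitely supported probability measure $\nu$ such that

$$\sum_i\mu_i\,(h[\tau_i])^2\le\delta^2\int h^2\,d\nu\qquad\text{for all }h:\mathcal Y\to\mathbb R.\tag{3}$$

In particular, each $\tau_i$ is supported in $\operatorname{supp}\nu$.

## A. The Dichotomy

In this appendix $\mathcal Y,E,T,O,p$ are as in Theorem 3.

### A.1 Duality

**Lemma A.1.** *Let $U\subseteq E$ be open and $\delta>0$. Suppose that no $\delta$-faint family satisfies $T[\tau_i]\in U$ for all $i$. Then there is an embedding $\varphi$ with $\|\varphi[\tau]\|\ge\delta$ for every signed measure $\tau$ of mass zero such that $T[\tau]\in U$.*

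*Proof.* Let $B=\{\tau\in\mathcal M_0:T[\tau]\in U\}$. Take a finite nonempty $B_0\subseteq B$, supported on a finite set $Y_0$. Let $K$ range over positive semidefinite matrices on $Y_0$ with diagonal at most $1$. For a probability vector $\mu$ on $B_0$, put $\Sigma_\mu=\sum_\tau\mu_\tau\tau\tau^\top$. The minimax theorem and semidefinite duality (both programs are strictly feasible) give

$$\max_K\min_{\tau\in B_0}\tau^\top K\tau=\min_\mu\max_K\operatorname{Tr}(K\Sigma_\mu)=\min_\mu\min\Big\{\sum_yt_y:\operatorname{diag}(t)\succeq\Sigma_\mu\Big\}.$$

If this value were at most $\delta^2$, we could increase $t$ to have sum $\delta^2$ and obtain (3) with $\nu=t/\delta^2$. So it exceeds $\delta^2$.

Extend these matrices by zero. The positive semidefinite kernels on $\mathcal Y$ with diagonal at most $1$ form a compact set under pointwise convergence. By the finite intersection property, one such kernel $K$ satisfies $\|\tau\|_K\ge\delta$ for all $\tau\in B$, where $\|\tau\|_K^2=\tau^\top K\tau$.

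This kernel need not be measurable, so we pass to a subspace. Let $\mathcal H_K$ be its reproducing kernel Hilbert space and $\mathcal H$ the subspace of continuous functions. It is closed, because the norm dominates the supremum norm. Let $\varphi(y)$ be the projection of $K(y,\cdot)$ on $\mathcal H$. Then $\langle g,\varphi(y)\rangle=g(y)$ for $g\in\mathcal H$, so $\varphi$ is weakly continuous. Its values on a countable dense set span a dense subspace of $\mathcal H$. Hence $\mathcal H$ is separable and $\varphi$ is an embedding.

The set $C=\{T[\tau']:\tau'\in\mathcal M_0,\ \|\tau'\|_K<\delta\}$ is convex and symmetric. It misses the open set $U$, and so does its closure. Let $\tau$ have mass zero with $T[\tau]\in U$. By Hahn–Banach there is $e^*\in E^*$ with $|e^*|\le1$ on $C$ and $e^*(T[\tau])>1$.

The continuous function $g=e^*\circ T$ then satisfies $|g[\tau']|\le\|\tau'\|_K/\delta$ on $\mathcal M_0$. By the Riesz theorem, some $g_0\in\mathcal H_K$ of norm at most $1/\delta$ has $g_0[\tau']=g[\tau']$ on $\mathcal M_0$. Thus $g_0-g$ is constant and $g_0\in\mathcal H$. Finally,

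$$1<g[\tau]=g_0[\tau]=\langle g_0,\varphi[\tau]\rangle\le\|\varphi[\tau]\|/\delta.\qquad\square$$

### A.2 Polynomial Least Squares in the Plane

Let $\mathcal P_D$ be the space of polynomials on $\mathbb R^2$ of total degree at most $D$.

**Lemma A.2.** *Let $V\subseteq\mathbb R^N$ be a subspace of dimension $r\ge2$ containing the constant vector $\mathbf 1$. There are a degree $D$, a nonempty finite set $S\subset\mathbb R^2$ and, for $t\in(0,1)$, distinct points $\xi_1(t),\dots,\xi_N(t)\notin S$ with the following property. The space*

$$V_t=\big\{\big((P(\xi_j(t)))_{j\le N},\,P|_S\big):P\in\mathcal P_D\big\}$$

*has a basis that converges, as $t\to0$, to a basis of $V\oplus\mathbb R^S$.*

*Proof.* Choose a basis $v_1=\mathbf 1,v_2,\dots,v_r$ of $V$ with positive entries. For $i<r$, let $q_i$ be the univariate polynomial of degree less than $N$ with $q_i(j)=v_{i+1}(j)/v_i(j)$ for $j=1,\dots,N$. Put

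$$R_i(u)=\prod_{j=1}^N(u-j)+\epsilon_i\,q_i(u).$$

For small $\epsilon_i>0$, this monic polynomial has $N$ simple real roots, close to but different from $1,\dots,N$. Choosing the $\epsilon_i$ one after another, we make all $D=(r-1)N$ roots distinct. List them as $u_0,\dots,u_{D-1}$, in order of $i$, and let $u_D$ be any other real number. With $a_i=(i-1)N$,

$$\prod_{a<a_i}(j-u_a)=R_1(j)\cdots R_{i-1}(j)=\epsilon_1\cdots\epsilon_{i-1}\,v_i(j).\tag{4}$$

For integers $a,b\ge0$ with $a+b\le D$, define nodes and polynomials

$$\zeta_{ab}=(b+1)(u_a,1),\qquad B_{ab}(x_1,x_2)=\prod_{a'<a}(x_1-u_{a'}x_2)\prod_{b'<b}(x_2-b'-1).$$

We have $B_{ab}(\zeta_{\tilde a\tilde b})\ne0$ exactly when $\tilde a\ge a$ and $\tilde b\ge b$. The evaluation matrix is therefore triangular and invertible. The number of nodes is $\dim\mathcal P_D$, so the nodes have a Lagrange basis $(L_\zeta)$ in $\mathcal P_D$. When $a+b=D$, the polynomial $B_{ab}$ is a nonzero multiple of $L_{\zeta_{ab}}$.

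Let $S$ consist of all nodes except $\zeta_{a_i,D-a_i}$ for $i=1,\dots,r$, and let $\xi_j(t)=t(j,1)$. The polynomial $B_{a_i,D-a_i}$ vanishes on $S$. By (4), its values at the points $\xi_j(t)$ form a nonzero multiple of $v_i$. Hence $V_t$ has the basis

$$(v_i,0)\quad(i\le r),\qquad\big((L_\zeta(\xi_j(t)))_j,\ e_\zeta\big)\quad(\zeta\in S),$$

where $e_\zeta$ is a coordinate vector. The vectors of the second kind tend to $(L_\zeta(0)\mathbf 1,e_\zeta)$. Since $\mathbf 1\in V$, the limits form a basis of $V\oplus\mathbb R^S$. $\square$

It follows that, for any fixed positive weights, the orthogonal projection on $V_t$ converges to the one on $V\oplus\mathbb R^S$. The weights on $S$ may be as small as we like.

**Lemma A.3 (Clusters).** *Let $\epsilon\in(0,1)$. Suppose that an $(\epsilon/3)$-faint family satisfies $T[p+\tau_i]\in O$ for all $i$. Then there are a finite set $\Xi\subset\mathbb R^2$ with positive probability weights $w$, a subset $\Xi^0$ with $w(\Xi^0)\ge1-3\epsilon$, a degree $D$ and label laws $(p_\xi)_{\xi\in\Xi}$ such that:*

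*(i) $p_\xi=p$ on $\Xi^0$, and every other $p_\xi$ is $p$ or a point mass;*

*(ii) if $P$ is the matrix of the orthogonal projection of $L^2(w)$ on $\mathcal P_D|_\Xi$, then $T\big[\sum_{\xi'}P_{\xi\xi'}\,p_{\xi'}\big]\in O$ for all $\xi\in\Xi^0$.*

*Proof.* Projections do not change when all weights are rescaled, so we normalize at the end. Add to $I$ an index $*$ with $\mu_*=\epsilon$ and $\tau_*=-\epsilon^{-1}\sum_{i\in I}\mu_i\tau_i$. Let $I'=I\cup\{*\}$ and $Y_0=\operatorname{supp}\nu$. Define

$$A:L^2(Y_0,\epsilon\nu)\to L^2(I',\mu),\qquad(Ah)_i=h[\tau_i].$$

Then $A\mathbf 1=0$ and $A^*\mathbf 1=0$. By (3) and Jensen's inequality, $\|A\|^2\le(1+1/\epsilon)(\epsilon/3)^2/\epsilon<1/4$.

Write the nonzero singular values of $A$ as $\cos\theta_j\sin\theta_j$, so that $Ah=\sum_j\cos\theta_j\sin\theta_j\langle h,e'_j\rangle e_j$. The singular vectors $e_j,e'_j$ are orthogonal to constants. Let $V\subseteq L^2(I',\mu)\oplus L^2(Y_0,\epsilon\nu)$ be spanned by the mutually orthogonal vectors

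$$(\mathbf 1,0),\qquad(0,\mathbf 1),\qquad(\cos\theta_j\,e_j,\ \sin\theta_j\,e'_j).$$

For any $h:\mathcal Y\to\mathbb R$, the projection of $(h[p]\mathbf 1,\,h|_{Y_0})$ on $V$ has first component $h[p]\mathbf 1+Ah$. Assign the label law $p$ to each $i\in I'$, and $\delta_y$ to each $y\in Y_0$. The identity just obtained says that projecting these laws gives the measure $p+\tau_i$ at index $i$.

Apply Lemma A.2 to $V$. Give the points of $S$ total weight $\epsilon$ and label law $p$. As $t\to0$, the projected measure at index $i\in I$ tends to $p+\tau_i$. Since $O$ is open, (ii) holds for small $t$, with $\Xi^0$ the points indexed by $I$. After normalization, $w(\Xi^0)=1/(1+3\epsilon)$. $\square$

### A.3 The Flat Limit

Put $g_\lambda(u)=u\,\eta_\lambda(u)$. For each of the three filters there is a constant $C$ such that, for $u\in[0,1]$ and $\lambda\le1$,

$$0\le g_\lambda(u)\le\frac{Cu}{u+\lambda},\qquad0\le1-g_\lambda(u)\le\frac{C\lambda}{u+\lambda}.\tag{5}$$

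For boosting this follows from $1-g_\lambda(u)=(1-\gamma u)^m$ with $1/\lambda\le m\le2/\lambda$. The other two cases are immediate.

**Lemma A.4.** *Fix distinct centers $c_1,\dots,c_m\in\mathbb R^2$, finite sets $\Xi_1,\dots,\Xi_m\subset\mathbb R^2$ and a degree $D$. Let $t=\lambda^{1/(2D+1)}$. For $a=(l,\xi)$ with $\xi\in\Xi_l$, put $x_a=c_l+st\xi$. Given positive probability weights $w$, let $L_{ab}=e^{-\|x_a-x_b\|^2/s^2}w_b$. Let $P_w$ be the orthogonal projection of $L^2(w)$ on $\bigoplus_l\mathcal P_D|_{\Xi_l}$.*

*Then $g_\lambda(L)-P_w\to0$ as $\lambda\to0$, and $\lambda$ is not an eigenvalue of $L$ for small $\lambda$. Both statements are uniform over $s\in(0,\bar s]$ and over weights bounded below by a positive constant.*

*Proof.* Let $\mathcal F$ be the reproducing kernel Hilbert space of $e^{-\|x-x'\|^2}$ on $\mathbb R^2$. Define $\mathsf S:\mathcal F\to L^2(w)$ by $(\mathsf Sf)_{(l,\xi)}=f(c_l/s+t\xi)$. Then $L=\mathsf S\mathsf S^*$, and its spectrum lies in $[0,1]$ because its trace is $1$.

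Each derivative of $f\in\mathcal F$ is bounded on $\mathbb R^2$ by a constant times $\|f\|$. So $\mathsf Sf$ differs by at most $Ct^{D+1}\|f\|$ from the values of the degree $D$ Taylor polynomials of $f$ at the points $c_l/s$. In particular, $\|(I-P_w)\mathsf S\|\le Ct^{D+1}$.

Consider the Gram matrix of the functionals $f\mapsto\partial^\iota f(c_l/s)$, for multi-indices $|\iota|\le D$ and $l\le m$. It is invertible, since the functions $\theta\mapsto\theta^\iota e^{i\langle\theta,c_l/s\rangle}$ are linearly independent and the Gaussian spectral density is positive. It is continuous in $s$ and has an invertible block diagonal limit as $s\to0$. Its inverse is thus bounded on $(0,\bar s]$. Consequently, any prescribed Taylor coefficients are attained by a function whose norm is at most $C$ times their maximum modulus.

Let $H=L(L+\lambda)^{-1}$ and $\|v\|\le1$. If $P_wv=0$, then

$$\|Hv\|^2\le\langle v,Hv\rangle\le\|\mathsf S^*v\|^2/\lambda\le Ct.$$

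If $P_wv=v$, represent $v$ by polynomials $Q_l$ with bounded coefficients. Choose $f$ with Taylor polynomials $Q_l(\cdot/t)$ at the points $c_l/s$ and with $\|f\|\le Ct^{-D}$. Then $\|\mathsf Sf-v\|\le Ct$. Since $Hv$ is the ridge fit of $v$,

$$\|v-Hv\|^2\le\|v-\mathsf Sf\|^2+\lambda\|f\|^2\le Ct.$$

Hence $\|H-P_w\|\le C\sqrt t$. By (5), the same two estimates hold with $g_\lambda(L)$ in place of $H$. Finally, an eigenvalue $\lambda$ of $L$ would give $H$ the eigenvalue $1/2$. This is impossible once $\|H-P_w\|<1/2$. $\square$

To relate this to the estimator, suppose that the sample inputs lie in a finite set of distinct points $x_a$, all of which are observed. Let $\hat w_a$ be their frequencies and $\hat p_a$ the empirical label laws. The matrix $K/n$ annihilates vectors that average to zero over each $x_a$. On vectors that are constant over each $x_a$, it acts as $L$ with weights $\hat w$. Since $g_\lambda(0)=0$,

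$$\sigma_n(x_a)=\sum_bg_\lambda(L)_{ab}\,\hat p_b.\tag{6}$$

### A.4 Proof of Theorem 3

Assume that (A) fails. By Lemma A.1 with $U=O-T[p]$, the hypothesis of Lemma A.3 holds for every $\epsilon$. We use a gliding hump construction. We work in a coordinate plane through the center of the cube, and take this center as the origin.

**The distribution.** Set $r_0=\varepsilon/2$. At stage $k\ge1$ we will choose a cluster $(\Xi_k,w_k,\Xi^0_k,D_k,(p_{k,\xi}))$ from Lemma A.3, a scale $\ell_k>0$, a sample size $n_k$ and a tolerance $r_k>0$, with

$$w_k(\Xi_k\setminus\Xi_k^0)\le\frac{r_{k-1}}2,\qquad\ell_k\max_{\xi\in\Xi_k}\|\xi\|\le\frac{r_{k-1}}2,\qquad r_k\le\frac{r_{k-1}}2.\tag{7}$$

Draw $\xi_k\sim w_k$ and $Y^0\sim p$, all independently. Let $N\le\infty$ be the first $k$ with $\xi_k\notin\Xi_k^0$. If $N<\infty$, draw $Y\sim p_{N,\xi_N}$; otherwise put $Y=Y^0$. Define

$$X=\sum_{j\le N}\ell_j\xi_j,\qquad X^k=\sum_{j\le\min(k,N)}\ell_j\xi_j,\qquad Y^k=\begin{cases}Y&\text{if }N\le k,\\Y^0&\text{if }N>k.\end{cases}$$

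Let $\rho$ be the law of $(X,Y)$. The law of $(X^k,Y^k)$ is finitely supported and depends only on the first $k$ stages. By (7),

$$\|X-X^k\|\le r_k,\qquad\mathbb P(Y\ne Y^k)\le r_k,\qquad\mathbb P(N<\infty)\le r_0.\tag{8}$$

In particular $X$ lies in the cube. We will ensure that distinct histories $(\xi_j)_{j\le\min(k,N)}$ give distinct values of $X^k$. Call such a value *active* if $N>k$.

**Stage $k$.** Choose a cluster satisfying the first condition in (7). For a trial sample size $n$, set $\ell_k=s_n\lambda_n^{1/(2D_k+1)}$, which tends to zero as $n\to\infty$.

The values of $X^k$ are the inactive values of $X^{k-1}$, together with the points $c+\ell_k\xi$ for $c$ an active value of $X^{k-1}$ and $\xi\in\Xi_k$. For large $n$ they are distinct. This is the configuration of Lemma A.4, with singleton clusters at the inactive values. On each other cluster the weights are proportional to $w_k$.

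The joint law of the history and $Y^k$ does not depend on $n$. So in an $n$-sample from $(X^k,Y^k)$, the empirical weights and label laws converge in probability to the true ones. By (6) and Lemma A.4, the measure $\sigma_n(x)$ at each active value of $X^k$ converges in probability to the corresponding measure in Lemma A.3(ii).

We can therefore fix $n=n_k\ge k$ so large that the second condition in (7) holds and the sample is *good* with probability at least $1-2^{-k}$. Good means that $T[\sigma_n(x)]\in O$ at every active value $x$, and that $\lambda_n$ is not an eigenvalue of $K/n$.

There are finitely many good samples. Near each of them, $\alpha$ is a continuous function of the training inputs and the test input. The eigenvalue condition ensures this for principal component regression. Hence, for small $r_k$, the inclusion $T[\sigma_{n_k}(x)]\in O$ persists when each of these inputs moves by at most $r_k$. Take $r_k$ also smaller than $r_{k-1}/2$, than $2^{-k}/n_k$, and than every distance between two values of $X^k$. This completes the stage.

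**Conclusion.** Let $G=\{\sum_j\ell_j\xi_j:\xi_j\in\Xi_j^0\text{ for all }j\}$, a compact set. Each point of $G$ is within $r_k$ of an active value of $X^k$. If $N=k$, then $X=X^k$ is inactive, so $X\notin G$. Thus $\{X\in G\}=\{N=\infty\}$. This gives $\rho_{\mathcal X}(G)\ge1-\varepsilon$ and $\rho(\cdot|x)=p$ on $G$. Outside $G$, the input determines the history. So if $p$ is a point mass, $Y$ is a function of $X$.

Couple a sample from $\rho$ with its truncation at stage $k$. By (8), with probability at least $1-2^{1-k}$ the truncated $n_k$-sample is good and has the same labels as the original. On this event $T[\sigma_{n_k}(x)]\in O$ for all $x\in G$. The Borel–Cantelli lemma gives (B). $\square$

## B. Consistency and Necessity

### B.1 Proof of Theorem 1

**(b)⇒(c).** Let $e_n$ be the integral in (1). By (2) and Markov's inequality, the excess risk is at most $\omega(t)+\|\omega\|_\infty e_n/t^2$ for every $t>0$. Let $n\to\infty$ and then $t\to0$.

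**(c)⇒(a).** Some estimators are both standard and Gaussian.

**(a)⇒(b).** Take $E=C(\mathcal Z)$ and $T(y)=\Delta(\cdot,y)$. For a finitely supported $p$ and $\epsilon>0$, let $O$ be the set of $u\in C(\mathcal Z)$ all of whose minimizers satisfy $\operatorname{reg}(z,p)>\epsilon$. This set is open, because $\{z:\operatorname{reg}(z,p)\le\epsilon\}$ is compact.

If alternative (B) holds for some $(p,\epsilon)$, apply it with $\varepsilon=1/2$. Every Gaussian estimator then has a distribution on which, almost surely, the excess risk at $n_k$ is at least $\epsilon/2$ for all large $k$. It therefore suffices to derive (b) when (A) holds for all $(p,\epsilon)$. This also proves the last assertion of the theorem.

Fix $(p,\epsilon)$, and let $\varphi$ and $\delta\le1$ be given by (A). Let $q$ be a probability measure with $\|T[q-p]\|\le\epsilon$. Let $\sigma=q+\tau$, where

$$|\tau(\mathcal Y)|\le\delta/10,\qquad\|\varphi[\tau]\|\le\delta/10.$$

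We claim that every minimizer $z$ of $\Delta(\cdot,\sigma)$ has $\operatorname{reg}(z,q)\le7\epsilon$.

The measure $\sigma'=p/2+\tau$ has mass $m\ge2/5$, and $\sigma'/m-p=(\tau-\tau(\mathcal Y)p)/m$. Therefore $\|\varphi[\sigma'/m-p]\|\le\delta/2$. By (A), some minimizer $z'$ of $\Delta(\cdot,\sigma')$ has $\operatorname{reg}(z',p)\le\epsilon$. Adding the inequalities $\Delta(z,\sigma)\le\Delta(z',\sigma)$ and $\Delta(z',\sigma')\le\Delta(z,\sigma')$ gives

$$\Delta(z,q-p/2)\le\Delta(z',q-p/2).$$

Replacing $q$ by $p$ changes each side by at most $\epsilon$. So $\operatorname{reg}(z,p)\le5\epsilon$, and hence $\operatorname{reg}(z,q)\le7\epsilon$, as claimed.

Every $T[q]$ lies in the closed convex hull of $T(\mathcal Y)$, which is compact. For each $\epsilon\in\{1,\frac12,\frac13,\dots\}$, finitely many finitely supported measures $p$ thus suffice to approximate all $q$ within $\epsilon$. Enumerate the corresponding embeddings as $\varphi_1,\varphi_2,\dots$ and set

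$$\varphi(y)=\big(\tfrac12,\ 2^{-1}\varphi_1(y),\ 2^{-2}\varphi_2(y),\dots\big).$$

This is an embedding, and its first coordinate controls the mass of $\sigma-q$. Let $\omega(t)$ be the supremum of $\operatorname{reg}(z,q)$ over all $q,\sigma$ with $\|\varphi[\sigma-q]\|\le t$ and all minimizers $z$ of $\Delta(\cdot,\sigma)$. By the claim, $\omega(t)\to0$ as $t\to0$. $\square$

### B.2 Proof of Theorem 2

**Lemma B.1.** *Let $\Delta'$ be a continuous loss and $\varphi$ an embedding. Suppose that $|\Delta'(z,\tau)|\le M\|\varphi[\tau]\|$ for all $z$ and all finitely supported $\tau$. Then $\Delta'$ admits an ILE with constant at most $M$.*

*Proof.* By the Riesz theorem, $\Delta'(z,y)=\langle\psi(z),\varphi(y)\rangle$ for a vector $\psi(z)$ of norm at most $M$ in the closed span of $\varphi(\mathcal Y)$. Boundedness of $\psi$ and continuity of $\Delta'$ make $\psi$ weakly continuous, hence Borel. $\square$

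An ILE passes to subsets of outputs and implies (2), with $\omega(t)=\min(2\mathsf c_\Delta t,2\|\Delta\|_\infty)$. This gives both "only if" statements.

**(b).** Let $z_1$ be the isolated point. The set $\mathcal Z\setminus\{z_1\}$ is compact, so $\operatorname{reg}(\cdot,p)$ is bounded away from zero on it. By (2), there is $\delta>0$ such that $z_1$ minimizes both $\Delta(\cdot,p+\tau)$ and $\Delta(\cdot,p-\tau)$ whenever $\|\varphi[\tau]\|\le\delta$. For such $\tau$ and all $z$,

$$|\Delta(z,\tau)-\Delta(z_1,\tau)|\le\operatorname{reg}(z,p)\le2\|\Delta\|_\infty.$$

By homogeneity and Lemma B.1, the loss $\Delta(z,y)-\Delta(z_1,y)$ admits an ILE. One more coordinate restores the term $\Delta(z_1,y)$.

**(a).** Fix $z_0\in\mathcal Z$. By nontriviality there are $y_0$ and $z_1$ with $\Delta(z_1,y_0)<\Delta(z_0,y_0)$. The strict inequality persists with $z_0$ replaced by any point of a closed neighborhood $U$ of $z_0$. Part (b) applies to $\mathcal Z'=U\cup\{z_1\}$ with $p=\delta_{y_0}$, and gives an ILE on $U\times\mathcal Y$.

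Cover $\mathcal Z$ by finitely many such neighborhoods and refine the cover to a Borel partition. Take the direct sum of the label embeddings. On each cell, place the corresponding $\psi(z)$ in its own summand and zero in the others. After rescaling, this is an ILE. $\square$

### B.3 Proof of Corollary 4

If $E$ is isomorphic to a Hilbert space, apply (1).

Conversely, apply Theorem 3 with $\mathcal Y$ the closed unit ball of $E$, $T(y)=y$, $p=\delta_0$ and $O=\{u:\|u\|>1\}$. Consistency excludes (B). By (A) and homogeneity, $\|T[\tau]\|\le\|\varphi[\tau]\|/\delta$ on $\mathcal M_0$. So $\varphi[\tau]\mapsto T[\tau]$ extends to a bounded operator from a Hilbert space to $E$. It is onto, since it maps $\varphi(y)-\varphi(0)$ to $y$. By the open mapping theorem, $E$ is isomorphic to the orthogonal complement of its kernel. $\square$

## C. Minimax Bounds

### C.1 Proof of Theorem 5(a)

After subtracting $b(y)$, fix an ILE with constant $\mathsf c$. By adding a coordinate on which $\psi$ vanishes, we may assume $\|\varphi(y)\|=1$ for all $y$.

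Let $W$ be a jointly measurable version of the isonormal Gaussian process on $\mathcal H$. It can be obtained from the series $W(u)=\sum_jg_j\langle u,e_j\rangle$, with $(e_j)$ an orthonormal basis and $(g_j)$ independent standard normal variables. Put $h_W(y)=\operatorname{sign}W(\varphi(y))$, with $\operatorname{sign}0=1$. Decomposing $\psi(z)$ along $\varphi(y)$ and its orthogonal complement gives

$$\Delta(z,y)=\sqrt{\pi/2}\ \mathbb E_W\big[W(\psi(z))\,h_W(y)\big].$$

Take a binary regression estimator with values in $[-1,1]$ whose root mean square risk on $\mathcal Q$ is at most $R$. Let $\hat m_W$ be its output on the data $(x_i,h_W(y_i))_i$. Let $m_W(x)=\mathbb E[h_W(Y)|X=x]$ for fixed $W$, and set

$$\hat\Delta(z,x)=\sqrt{\pi/2}\ \mathbb E_W\big[W(\psi(z))\,\hat m_W(x)\big].$$

By Fubini's theorem and the Cauchy–Schwarz inequality,

$$\sup_z\big|\hat\Delta(z,x)-\Delta(z,\rho(\cdot|x))\big|\le\sqrt{\pi/2}\ \mathsf c\,\big(\mathbb E_W(\hat m_W(x)-m_W(x))^2\big)^{1/2}.$$

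For $\rho\in\mathcal Q_{\mathcal Y}$, the expectation of the right side over $x$ and the data is at most $\sqrt{\pi/2}\,\mathsf cR$. Minimize $\hat\Delta(\cdot,x)$ over a finite set of outputs whose loss functions approximate every $\Delta(z,\cdot)$ uniformly within $\epsilon$. The expected excess risk is at most $\sqrt{2\pi}\,\mathsf cR+\epsilon$. Taking infima proves (a). $\square$

### C.2 Proof of Theorem 5(b)

**A family of perturbations.** We may assume $\mathsf c^*_\Delta>0$. Fix $0<M<\mathsf c^*_\Delta/2$ and $z_0\in\mathcal Z$. Let $T(y)=\Delta(\cdot,y)-\Delta(z_0,y)\in C(\mathcal Z)$. Balance gives $T[\nu_0]=0$.

We claim that some $1$-faint family has $\|T[\tau_i]\|>M$ for all $i$. Otherwise, Lemma A.1 and homogeneity give an embedding with $\|T[\tau]\|\le M\|\varphi[\tau]\|$ for all $\tau$ of mass zero. Apply this to $\tau-\tau(\mathcal Y)\nu_0$, and put $\tilde\varphi=(\varphi-\varphi[\nu_0])/2$. We get $\|T[\tau]\|\le2M\|\tilde\varphi[\tau]\|$ for all $\tau$. Lemma B.1 then yields $\mathsf c^*_\Delta\le2M$, a contradiction.

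In this family, replace each point mass $\delta_y$ by $\nu_0$ conditioned on a small ball around $y$. Then multiply all measures by a number $r<1$ close to $1$. By continuity of $T$, the strict inequalities persist. Choose a member according to $\mu$ and give it a uniformly random sign.

The result is a symmetric random signed measure $\theta$ of mass zero, taking finitely many values. For some $B<\infty$ and all Borel $h$ with $|h|\le1$,

$$\Big|\frac{d\theta}{d\nu_0}\Big|\le B,\qquad\|T[\theta]\|\le B,\qquad\mathbb E(h[\theta])^2\le r^2,\qquad\mathbb E\big[-\min_zT[\theta](z)\big]\ge\frac M2.$$

The last inequality uses symmetry and $T[\theta](z_0)=0$.

**Lower bound on $\mathfrak E_n$.** Fix $\beta>0$ and an integer $L\ge1$. Let $j$ be the least integer with $2^{j(1+2\beta)}\ge n$. Put $J=j+L$, $N=2^J$ and $a=2^{-J\beta}$, so that $na^2/N\le2^{-L}$.

Draw independent copies $\theta_1,\dots,\theta_N$ of $\theta$. Let $X$ be uniform, with label law $\nu_0+a\theta_l$ on the $l$-th dyadic interval of length $1/N$. For large $n$ we have $aB\le1$, so these are probability measures.

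Let $\mathcal A$ be the event that each value of $\theta$ occurs with frequency at most $r^{-2}$ times its probability. Then $\mathbb P(\mathcal A)\to1$. On $\mathcal A$, the regression function of every binary $h(Y)$ is within $a$ of a constant in $L^2$. It is also constant on each of the $N$ intervals. Hence the distribution belongs to $(\mathcal Q_\beta)_{\mathcal Y}$.

For $x$ in the $l$-th interval, the regret of any estimator $\hat f$ equals

$$a\Big(T[\theta_l](\hat f(x))-\min_zT[\theta_l](z)\Big)\in[0,2aB].$$

If the sample were generated with $\theta_l$ replaced by $0$, then $\hat f(x)$ would be independent of $\theta_l$. The term $T[\theta_l](\hat f(x))$ would then have mean zero. The $\chi^2$ divergence of one true observation from one modified observation is at most $a^2B^2/N$. So the Kullback–Leibler divergence between the samples is at most $B^22^{-L}$. By Pinsker's inequality, the true mean of this term is at least $-2B^22^{-L/2}$. Averaging over the prior and discarding $\mathcal A^c$ gives

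$$\mathfrak E_n(\mathcal Q_\beta)\ge2^{-\beta(j+L)}\Big(\frac M2-2B^22^{-L/2}-2B\,\mathbb P(\mathcal A^c)\Big).$$

**Upper bound on $\mathfrak R_n$.** On each dyadic interval $I$ of level $j-L$, estimate $m_Q$ by $2^{j-L}n^{-1}\sum_iy_i\mathbf 1_{x_i\in I}$. This estimator has mean $\Pi_{j-L}m_Q$ and integrated variance at most $2^{j-L}/n$. Since $n>2^{(j-1)(1+2\beta)}$,

$$\mathfrak R_n(\mathcal Q_\beta)^2\le2^{-2\beta j}\big(2^{2\beta L}+2^{1+2\beta-L}\big).$$

Combining the two bounds,

$$\liminf_n\frac{\mathfrak E_n(\mathcal Q_\beta)}{\mathfrak R_n(\mathcal Q_\beta)}\ge\frac{2^{-\beta L}\big(M/2-2B^22^{-L/2}\big)}{\big(2^{2\beta L}+2^{1+2\beta-L}\big)^{1/2}}.$$

The constant $B$ depends on neither $\beta$ nor $L$. Let $\beta\to0$, then $L\to\infty$, and then $M\uparrow\mathsf c^*_\Delta/2$. $\square$

## D. The Wasserstein Loss

We prove Theorem 6. For $q=1$, the loss is the squared $L^2(0,1)$ distance between uniformly bounded quantile functions. Expanding the square gives an ILE.

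Let $q\ge2$. After a translation and a dilation, $\Omega$ contains a planar disc of radius $2$ centered at the origin. Write

$$W_2^2(z,y)=m(z)+m(y)-2\Gamma(z,y).$$

Here $m$ is the second moment, and $\Gamma(z,y)$ is the largest value of $\mathbb E\langle A,A'\rangle$ over couplings of $A\sim z$ and $A'\sim y$.

For $\mathbf y\in(\mathbb R^2)^5$ in the disc, let $[\mathbf y]$ be the uniform measure on its five points. Then $\Gamma(z,[\mathbf y])$ is the maximum of $\mathbb E\langle A,\mathbf y_J\rangle$ over couplings of $A\sim z$ with a uniform index $J$. Hence, for every $z\in\mathcal Z$,

$$|\Gamma(z,[\mathbf y])-\Gamma(z,[\mathbf y'])|\le\sqrt{m(z)}\,\|\mathbf y-\mathbf y'\|.\tag{9}$$

**Step 1: a family of kinks.** In complex notation, let $\mathbf z^0_j=e^{2\pi ij/5}$ and $\mathbf y^0_j=e^{2\pi i(j-1/2)/5}$, with indices modulo $5$. The nearest points to $\mathbf z^0_j$ are $\mathbf y^0_j$ and $\mathbf y^0_{j+1}$. So exactly two matchings are optimal, the identity and the cyclic shift. By Birkhoff's theorem and continuity, near $(\mathbf z^0,\mathbf y^0)$ we have

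$$\Gamma([\mathbf z],[\mathbf y])=\frac1{10}\sum_j\langle\mathbf z_j,\mathbf y_j+\mathbf y_{j+1}\rangle+|\Lambda(\mathbf z,\mathbf y)|,\qquad\Lambda(\mathbf z,\mathbf y)=\frac1{10}\sum_j\langle\mathbf z_j,\mathbf y_j-\mathbf y_{j+1}\rangle.$$

The bilinear form $\Lambda$ has rank $8$, and $\Lambda(\mathbf z^0,\mathbf y^0)=0$. Its restriction to the hyperplanes $\Lambda(\cdot,\mathbf y^0)=0$ and $\Lambda(\mathbf z^0,\cdot)=0$ has rank at least $6$. There are therefore arbitrarily small linear maps $U,V:\mathbb R^6\to\mathbb R^{10}$ such that, for some $\kappa>0$,

$$\Lambda(\mathbf z^0+Uu,\ \mathbf y^0+Vu')=\kappa\langle u,u'\rangle.$$

For $a,v\in[0,1]^4$, $b\in[0,1]$ and $w\in[-1,6]$, set

$$z(a,b)=[\mathbf z^0+U(1,-b,-a)],\qquad y(w,v)=[\mathbf y^0+V(w,1,v)].$$

With $U,V$ small enough, $\Gamma(z(a,b),y(w,v))$ is an affine function of $w$ plus $\kappa|w-b-\langle a,v\rangle|$.

**Step 2: perturbations that move the minimizer.** For $t\in(0,1]$, write $w_v=b+\langle a,v\rangle$ and define a signed measure of mass zero on $\mathcal Y$ by

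$$\tau_{a,b,t}=\frac1t\int_{[0,1]^4}\big(\delta_{y(w_v+t,v)}-2\delta_{y(w_v,v)}+\delta_{y(w_v-t,v)}\big)\,dv.$$

By Step 1, $\Gamma(z(a,b),\tau_{a,b,t})=2\kappa$. By (9), $|\Gamma(z,\tau_{a,b,t})|\le2\|V\|\sqrt{m(z)}$ for every $z$.

Let $p$ be the point mass at the label $\delta_0\in\mathcal Y$, so that $\operatorname{reg}(z,p)=m(z)$. Let $\sigma=p+(2/\kappa)\tau_{a,b,t}$. Up to a term independent of $z$,

$$\Delta(z,\sigma)=m(z)-\frac4\kappa\,\Gamma(z,\tau_{a,b,t}).$$

At $z(a,b)$ the right side is at most $4-8=-4$. At any $z$ it is at least $-(8\|V\|/\kappa)\sqrt{m(z)}$. So every minimizer of $\Delta(\cdot,\sigma)$ has regret at least $\epsilon_0=\kappa^2/(4\|V\|^2)$, for all $a,b,t$.

**Step 3: no embedding detects them.** Let $\varphi$ be any embedding. Put $\Phi(w,v)=\varphi(y(w,v))$ on $[-1,6]\times[0,1]^4$ and $\Phi=0$ elsewhere, so that $\int\|\Phi\|^2\le7$. For $(a,b)\in\mathbb R^4\times\mathbb R$ define

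$$R(a,b)=\frac1t\int\big(\Phi(w_v+t,v)-2\Phi(w_v,v)+\Phi(w_v-t,v)\big)\,dv.$$

On $[0,1]^5$ this equals $\varphi[\tau_{a,b,t}]$. We bound $R$ by the standard Fourier argument for the Radon transform. Taking unitary Fourier transforms in $b$ and $w$,

$$\hat R(a,\theta)=\frac{2\cos(t\theta)-2}{t}\int e^{i\theta\langle a,v\rangle}\,\hat\Phi(\theta,v)\,dv.$$

Use $|2\cos(t\theta)-2|\le t^2\theta^2$ and Plancherel's theorem for Hilbert-valued functions on $\mathbb R^4$. For $\theta\neq0$,

$$\int\|\hat R(a,\theta)\|^2\,da\le t^2\theta^4\Big(\frac{2\pi}{\theta}\Big)^4\int\|\hat\Phi(\theta,v)\|^2\,dv.$$

Integrating in $\theta$ gives $\int\|R\|^2\le7(2\pi)^4t^2$. Hence some $(a,b)\in[0,1]^5$ satisfies $\|\varphi[\tau_{a,b,t}]\|\le4\pi^2\sqrt7\,t$.

Letting $t\to0$ shows that (2) fails for every embedding, so the loss is not admissible. It also shows that alternative (A) fails for the point mass $p$ and the set $O$ of Appendix B.1 with $\epsilon=\epsilon_0/2$. Alternative (B) then supplies, for each Gaussian estimator, a distribution with noiseless labels on which $\mathcal E(f^*)=0$ and $\limsup_n\mathcal E(f_n)\ge\epsilon_0/4$ almost surely. $\square$
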